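# Generalized total variation on Hadamard manifolds in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider denoising a signal of $n$ points that lie in a ball of a fixed $d$-dimensional Hadamard manifold. The fidelity and regularization terms are arbitrary Lipschitz, geodesically convex functions, known only through their values. On a real-analytic manifold we give, for every fixed $\alpha>0$, a deterministic algorithm that reaches objective accuracy $\epsilon$ in $n^{1+\alpha}\log^{O(1)}(n/\epsilon)$ real operations. The bound extends from paths to graphs of bounded treewidth. On an arbitrary graph with $m$ terms, $O(m\log^{d+3}(m/\epsilon))$ evaluations and polynomial time suffice. The constants depend on the manifold and the ball, and $\epsilon$ is relative to the Lipschitz constant. Nonpositive curvature is necessary: near any point with a positive sectional curvature, total variation denoising of two points with general convex fidelities needs $\Omega(\epsilon^{-1/2})$ evaluations.

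**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 53C20

## 1 Introduction

This paper concerns the following denoising problem for a signal with values in a Riemannian manifold $M$:

$$\text{(M-Denoise)}\qquad \min_{x_1,\dots,x_n\in X}\ \sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}h_i(x_i,x_{i+1}).\tag{1}$$

The domain $X$ is a closed ball of $M$. Except in Sect. 6, $M$ is a *Hadamard manifold*: it is complete and simply connected, with nonpositive sectional curvature. Examples are Euclidean space, hyperbolic space, and the positive definite matrices that arise in diffusion tensor imaging.

The fidelity terms $f_i$ and the regularization terms $h_i$ are geodesically convex, and $G$-Lipschitz in each variable. On a Hadamard manifold every convex nondecreasing function of $\operatorname{dist}(x_i,x_{i+1})$ is jointly convex. So (1) includes the total variation (TV), Tikhonov, $\ell_p$-$\ell_q$ and Huber models of [23]. An *$\epsilon$-solution* is a feasible point whose value is at most $\epsilon G$ above the minimum, where $0<\epsilon\le 1/2$.

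Lu and Hochbaum [15] solve the scalar problem, with regularizers $h_i(x_i-x_{i+1})$ and variables in $[-U,U]$, in $O(n^2\log^2(U/\epsilon))$ time. They propagate a trial value of $x_1$ along the path through the Karush–Kuhn–Tucker (KKT) conditions and bisect. This relies on the order of the real line. They close by asking whether their results can be carried to manifolds and to more general graphs.

We treat both questions, by a different method, through the Markov random field problem

$$\text{(M-MRF)}\qquad \min_{x\in X^n}\ F(x)=\sum_{e=1}^m f_e(x_e).\tag{2}$$

Here $x_e=(x_i)_{i\in I_e}$, each set $I_e$ has at most $r$ elements, and each variable occurs in some term. The terms are again convex and $G$-Lipschitz in each variable. The manifold, its dimension $d$, the ball and $r$ are fixed. Constants and exponents may depend on them. We count real arithmetic operations and oracle calls, and we prove the following.

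1. **Arbitrary graphs.** If $M$ is real-analytic, an $\epsilon$-solution of (2) is found with $O(m\log^{d+3}(m/\epsilon))$ evaluations of single terms and polynomially many other operations (Theorem 8).
2. **Paths, trees and bounded treewidth.** If $M$ is real-analytic, an $\epsilon$-solution of (1) is found in time $n\,(\log(n/\epsilon))^{O(\log\log n)}$. For every fixed $\alpha>0$ it is also found in time $n^{1+\alpha}\log^{O(1)}(n/\epsilon)$. If $M$ is only $C^\infty$, time $O(n^{1+\alpha}\epsilon^{-\alpha})$ suffices. These bounds hold for (2), with $m$ in place of $n$, given a tree decomposition of bounded width (Theorem 10).
3. **Positive curvature.** If $M$ has a positive sectional curvature at a point, then on every small ball around that point the problem with $n=2$ and $h_1=\operatorname{dist}$ needs $\Omega(\epsilon^{-1/2})$ evaluations (Theorem 12).

Thus, among complete simply connected analytic manifolds, the Hadamard manifolds are exactly those on whose small balls TV denoising with general convex fidelities has complexity polylogarithmic in $1/\epsilon$. When it does, the complexity is also almost linear in $n$. To our knowledge, no bound both subquadratic in $n$ and polylogarithmic in $1/\epsilon$ was known for (1) on a manifold that is not flat.

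Our accuracy refers to the objective, whereas that of [15] refers to the variables and needs no Lipschitz bound. If the fidelities are $\mu$-strongly convex, as squared distances are, an $\epsilon$-solution satisfies $\sum_i\operatorname{dist}(x_i,x_i^*)^2\le 2\epsilon G/\mu$. Our bounds then apply to the variables too.

Section 1.1 discusses earlier work and Sect. 2 collects the tools. Section 3 introduces a moment relaxation and outlines the approach. Sections 4, 5 and 6 prove the three results in order, and Sect. 7 lists open questions.

### 1.1 Literature review

For real-valued signals, Kolmogorov et al. [12] give fast message passing algorithms for TV on trees. Ahuja et al. [1] solve the convex MRF problem on arbitrary graphs.

For manifold-valued signals, Weinmann et al. [23] prove that proximal point algorithms converge on Hadamard spaces, without a bound on the number of iterations. Lellmann et al. [14] use a convex relaxation over a discretized manifold. Storath et al. [20] solve $\ell_1$-TV exactly on the circle.

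One can also apply a general method for geodesically convex minimization on $M^n$. Rusciano [19] obtains a query bound logarithmic in $1/\epsilon$, but no efficient implementation. Criscitiello et al. [5] give an ellipsoid method for constant curvature and pose the general case as an open problem. The recent preprint [24] gives a polynomial ellipsoid method for locally symmetric manifolds, a class that is closed under products. The query bounds of such methods are at least linear in the dimension $nd$, and each query evaluates every term. They therefore give at best a quadratic bound for (1). The interior-point methods of Hirai et al. [10] require explicit barriers.

In Euclidean space, Dong et al. [6] minimize sums of low-dimensional convex terms with a nearly linear number of subgradient calls and polynomial time. Each of their queries either enlarges an inner approximation of a term or shrinks an outer one. Section 4 uses a primal–dual form of this idea. Their algorithm depends on convex hulls and linear cuts, neither of which is preserved by a chart of a curved manifold.

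Polynomial dual variables for continuous MRFs were introduced by Fix and Agarwal [7] and developed by Bauermeister et al. [2]. For labels in an interval, the latter prove a gap that decays polynomially in the degree, and they allow nonconvex fidelities. We show that for geodesically convex terms on an analytic Hadamard manifold the gap decays exponentially. The rounding uses the center of mass of Karcher [11].

## 2 Notation and preliminaries

Use normal coordinates at the center of $X$, scaled so that $M=\mathbb R^d$ and $X$ is the Euclidean unit ball. The symbols $|\cdot|$ and $\cdot$ denote the Euclidean norm and inner product. A function on $X^r$ is *convex* if it is convex along the geodesics of the product.

Let $\Lambda(x,y)\in\mathbb R^d$ be the initial velocity of the geodesic that runs from $x$ to $y$ in unit time. This map is smooth on $\mathbb R^{2d}$, and analytic if $M$ is. Fix $K\ge1$ such that on $X\times X$ it is bounded by $K$, is $K$-Lipschitz, and satisfies

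$$|\Lambda(x,y)-(y-x)|\le K|y-x|^2.\tag{3}$$

Geodesics between points of $X$ stay in $X$, so

$$x\cdot\Lambda(x,y)\le0\qquad\text{if }|x|=1,\ y\in X.\tag{4}$$

We charge unit cost for arithmetic operations, comparisons, square roots and cosines, and for evaluating $\Lambda$ or one term. Algorithms may use constants that depend on $M$ and $X$.

A convex term $f$ is *normalized* if $|f|\le1$ and $|f(x)-f(y)|\le\sum_i|x_i-y_i|$. Subtracting $f_e(0)$ from each term and dividing by a constant multiple of $G$ normalizes an instance. In Sects. 2–5 we therefore work with normalized terms and seek absolute error $\epsilon$. We write $F^*$ for the minimum and put $L=\log_2(2m/\epsilon)\ge2$.

### 2.1 Subgradients from function values

**Lemma 1** *Let $f$ be normalized and $x\in X^r$. There are vectors $g_i$ with $|g_i|\le1$ such that*

$$f(y)\ge f(x)+\sum_i g_i\cdot\Lambda(x_i,y_i)\qquad\text{for all }y\in X^r.\tag{5}$$

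*Proof* At an interior point where $f$ is differentiable, take its partial gradients and use convexity along the geodesic to $y$. Such points are dense by Rademacher's theorem. At any other point, take a limit along a subsequence. $\square$

Lee et al. [13] obtain Euclidean subgradients from approximate values by a randomized method. In fixed dimension there is a simple deterministic version.

**Lemma 2** *Let $f$ be normalized, $x\in X^r$ and $0<\eta\le1/2$. With $O(\log(1/\eta))$ operations, including evaluations of $f$ to accuracy $\eta^{O(1)}$, one can find $v$ and $g_i$ such that $|v-f(x)|\le\eta$, $|g_i|\le2$, and*

$$f(y)\ge f(x)+\sum_i g_i\cdot\Lambda(x_i,y_i)-\eta\qquad\text{for all }y\in X^r.$$

*Proof* Put $\psi(z)=f(z)+K|z|^2$. If $\hat g$ satisfies (5) at $z$, then (3) gives
$$\psi(y)\ge\psi(z)+(\hat g+2Kz)\cdot(y-z).$$
Hence $\psi$ is convex in the ordinary sense, and $\hat g+2Kz$ is a subgradient of it at $z$. Let $H=O(1)$ be its Lipschitz constant. Let $\theta$ be a small constant multiple of $\eta$, and put $J=\lceil\log_2(4H/\theta)\rceil$.

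For a segment $I$, let $V(I)\le2H$ be the spread of the chord slopes of $\psi$ on $I$. Divide $I$ into five equal pieces, with chord slopes $s_1\le\dots\le s_5$. The second piece has spread at most $s_3-s_1$, and the fourth has spread at most $s_5-s_3$. These two bounds sum to at most $V(I)$. Keep the piece with the smaller computed bound.

If the evaluation error is $\nu$ and the pieces have length $\lambda$, the new spread is at most $V(I)/2+8\nu/\lambda$. After $J$ steps the spread is at most $\theta$, provided that $\nu\le\theta 5^{-J}|I|/32$.

Define $\rho_1=\theta/4$, $h_j=5^{-J}\rho_j$ and $\rho_{j+1}=\theta h_j$, and start at $z^0=(1-\theta)x$. For $j=1,\dots,rd$, run the search on the segment with center $z^{j-1}$ and half-length $\rho_j$ in the $j$th coordinate direction. Let $z^j$ be the midpoint of the resulting segment, whose half-length is $h_j$. Put $z=z^{rd}$. All points used here and below lie within $\theta$ of $z^0$, and hence in $X^r$.

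At $z^j$, the forward and backward difference quotients with step $h_j$ in direction $j$ differ by at most $\theta$. Since $|z-z^j|\le2\theta h_j$, at $z$ they differ by at most $(1+8H)\theta$. The $j$th coordinate of every subgradient of $\psi$ at $z$ lies between them.

Let $g$ be the vector of computed forward quotients at $z$, minus $2Kz$. Then $|g-\hat g|=O(\theta)$, where $\hat g$ satisfies (5) at $z$. Also $|z-x|=O(\theta)$. As $f$ and $\Lambda$ are bounded and Lipschitz, (5) at $z$ gives the required inequality at $x$. Every $h_j$ is at least $\theta^{O(1)}$, so accuracy $\nu=\theta^{O(1)}$ suffices. One more evaluation gives $v$. $\square$

### 2.2 Cutting planes

We use the following theorem of Vaidya [22]. His deterministic method starts from a box of radius $R$ in $\mathbb R^N$. It repeatedly proposes a point and receives a halfspace with that point on its boundary. After $O(N\log(NR/\rho))$ iterations, each of $O(N^3)$ operations, the intersection of the box and the halfspaces contains no ball of radius $\rho$.

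**Lemma 3** *Let $Z\subseteq\mathbb R^N$ be a given affine subspace, $z_0\in Z$, and $0<\rho<1\le R$. There is a procedure that proposes points $z_t\in Z$ with $|z_t-z_0|\le2R$ and receives a vector $a_t$ after each proposal. It stops after $O(N\log(2NR/\rho))$ proposals and $(N\log(2R/\rho))^{O(1)}$ operations. When it stops, every $z\in Z$ with $|z-z_0|\le R$ satisfies*

$$a_t\cdot(z-z_t)\ge-\rho|a_t|\qquad\text{for some }t.$$

*Proof* Run Vaidya's method in orthonormal coordinates of $Z$, with the halfspaces $a_t\cdot(z-z_t)\le0$. Answer a point outside the ball of radius $2R$ internally, by a halfspace that contains this ball. If some $a_t$ is orthogonal to $Z$, stop, because the conclusion then holds. Otherwise, a point that violates the conclusion is the center of a ball of radius $\rho$ in $Z$ that lies in all the halfspaces. $\square$

## 3 A moment relaxation and overview of our approach

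The right side of (5) is not affine in $y$, so it cannot serve as a cutting plane. However, it is a sum of smooth functions of the separate points $y_i$. It is therefore almost linear in a short list of polynomials of these points.

**Lemma 4** *Let $0<\eta\le1/2$. There are an integer $k\ge2$, a map $\phi:X\to[-1,1]^D$ with $D=(k+1)^d$, and a $d\times D$ matrix $A(x)$, such that*

$$|\Lambda(x,y)-A(x)\phi(y)|\le\eta\qquad(x,y\in X).\tag{6}$$

*The entries of $\phi$ and $A$ are polynomials of degree at most $k$ in each coordinate, and are computable in $k^{O(1)}$ operations. For some $1\le W=k^{O(1)}$,*

$$|A(x)u|\le W\|u\|_1,\qquad |A(x)u-A(x')u|\le W|x-x'|\,\|u\|_1.\tag{7}$$

*If $M$ is analytic, one can take $k=O(\log(1/\eta))$. If $M$ is $C^\infty$, one can take $k=O_\beta(\eta^{-\beta})$ for any $\beta\in(0,1]$.*

*Proof* Interpolate $\Lambda$ on $[-1,1]^{2d}$ at the tensor Chebyshev nodes of degree $k$. In one variable, the error decays geometrically in $k$ for analytic functions, and faster than any power of $k$ for $C^\infty$ functions. The interpolation operator has norm $O(\log k)$ [21, Theorems 7.2, 8.2, 15.2]. Interpolating one coordinate at a time gives the same rates, up to a factor $O(\log^{2d}k)$.

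Let $\phi(y)$ list the tensor Chebyshev polynomials in $y$, and write the interpolant as $A(x)\phi(y)$. Its Chebyshev coefficients are $O(1)$, and $|T_j'|\le j^2$ on $[-1,1]$. This gives (7). $\square$

The barycenter of a probability measure on $X$ is the point $x$ with $\mathbb E\,\Lambda(x,y)=0$. By (6), this equation depends, up to $\eta$, only on the moment vector $u=\mathbb E\,\phi(y)$. The next lemma also handles vectors $u$ that are not moment vectors.

**Lemma 5 (Barycenter Lemma)** *Given $u\in\mathbb R^D$, one can find in $(k+\log(1/\eta)+\log(2+\|u\|_1))^{O(1)}$ operations either*

(a) *a point $x\in X$ with $|A(x)u|\le3\eta$, or*

(b) *a point $x$ with $|x|=1$ and $x\cdot A(x)u\ge2\eta$.*

*If $u=\mathbb E\,\phi(y)$ for a probability measure on $X$, outcome* (b) *is impossible.*

*Proof* Let $\Pi$ be the Euclidean projection onto $X$. By Brouwer's theorem, the map $x\mapsto\Pi(x+A(x)u)$ has a fixed point. There $A(x)u=\lambda x$, with $\lambda\ge0$, and $\lambda=0$ unless $|x|=1$. So one of the following sets is nonempty:

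$$\{|x|\le1,\ |A(x)u|\le\tfrac52\eta\},\qquad\{|x|=1,\ x\cdot A(x)u\ge\tfrac52\eta\}.$$

The solvability of $s$ real polynomial equations and inequalities of degree $k'$ in $d$ variables can be decided in $(sk')^{O(d)}$ operations [18]. Hence we can test in $k^{O(1)}$ operations whether either set meets a given box.

By bisection, find a box that meets one of the sets and has diameter a small constant multiple of $\eta/(1+W\|u\|_1)$. Project its center onto the ball or the sphere, respectively. By (7), the result satisfies (a) or (b).

For a moment vector and $|x|=1$, (4) and (6) give $x\cdot A(x)u\le\eta$. This excludes (b). $\square$

For each variable $i$, fix a term $e(i)$ that contains it.

**Lemma 6 (Rounding Lemma)** *For each $e$, let $\mu_e$ be a probability measure on $X^{I_e}$, and put $u_{e,i}=\mathbb E_{\mu_e}\phi(y_i)$. Let $x_i$ be the point that Lemma 5 returns for $u_{e(i),i}$. Then*

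$$F(x)\le\sum_e\mathbb E_{\mu_e}f_e+W\sum_e\sum_{i\in I_e}\|u_{e,i}-u_{e(i),i}\|_1+4rm\eta.$$

*Proof* Apply (5) to $f_e$ at $x_e$ and average over $\mu_e$. This gives
$$f_e(x_e)\le\mathbb E_{\mu_e}f_e+\sum_{i\in I_e}|\mathbb E_{\mu_e}\Lambda(x_i,y_i)|.$$
By (6), (7) and outcome (a), the $i$th summand is at most $\eta+3\eta+W\|u_{e,i}-u_{e(i),i}\|_1$. Sum over $e$. $\square$

Consider the relaxation of (2) that gives each term its own measure and requires only that the moments of shared variables agree. By Lemma 6, on an analytic manifold this relaxation is tight to within $\epsilon$ at degree $O(L)$, on every graph.

We cannot solve the relaxation directly. Its dual constraints would require minimizing an unknown convex function minus a polynomial. Instead we run two cutting-plane procedures against each other. One searches for the moments of an optimal solution, and the other searches for polynomial Lagrange multipliers. Their proposals single out one term and one point, and examining that term at that point refutes one of the two proposals. This is the *pd-algorithm* of Sect. 4.

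The pd-algorithm makes few evaluations and tolerates small errors in them. On a tree, a whole block of terms can therefore be treated as one term and evaluated recursively. This is the *block-algorithm* of Sect. 5.

## 4 Arbitrary graphs: the pd-algorithm

Set
$$\eta=\frac{\epsilon}{(16r+7)m},\qquad\gamma=(8r+3)\eta,$$
and take $\phi,A,D,W$ from Lemma 4. Put $R=7rm^2DW$ and $\rho=\eta/(6rDW)$.

For a trial value $\tau\in[-1,1]$ of $F^*/m$, define the affine spaces

$$\mathcal P=\Big\{(u,t):\ u_i\in\mathbb R^D,\ t_e\in\mathbb R,\ \sum_e t_e=m\tau\Big\},$$

$$\mathcal D=\Big\{(p,c):\ p_{e,i}\in\mathbb R^D\ (i\in I_e),\ c_e\in\mathbb R,\ \sum_{e:\,i\in I_e}p_{e,i}=0\ \ \forall i,\ \ \sum_e c_e=m\tau\Big\}.$$

Their base points are $(0,\tau\mathbf 1)$. Write $p_e[y]=\sum_{i\in I_e}p_{e,i}\cdot\phi(y_i)$. For all $x\in X^n$, $(u,t)\in\mathcal P$ and $(p,c)\in\mathcal D$,

$$\sum_e\big(c_e+p_e[x_e]\big)=m\tau=\sum_e t_e.\tag{8}$$

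In Box 1, each vector sent to a procedure is written as a linear function of primed variables. A procedure keeps its current proposal until it receives a vector.

> **TEST($\tau$)**
>
> **Step 0:** Start two copies of the procedure of Lemma 3 with parameters $R,\rho$, a *primal* one on $\mathcal P$ and a *dual* one on $\mathcal D$. For each $e$, let $S_e$ contain the single pair $(0,v)$, where $|v-f_e(0)|\le\eta$.
>
> **Step 1:** If the primal procedure has stopped, return LOW. If the dual procedure has stopped, go to Step 5. Otherwise let $(u,t)$ and $(p,c)$ be their proposals.
>
> **Step 2:** Apply Lemma 5 to each $u_i$, obtaining $x_i$. If outcome (b) occurs for some $i$, send $x_i\cdot A(x_i)u_i'$ to the primal procedure and go to Step 1.
>
> **Step 3:** Choose $e$ with $c_e+p_e[x_e]\ge t_e$, which exists by (8). Apply Lemma 2 to $f_e$ at $x_e$, obtaining $v$ and $g$.
>
> **Step 4:** If $v\ge t_e$, send $\sum_{i\in I_e}g_i\cdot A(x_i)u_i'-t_e'$ to the primal procedure. Otherwise add $(x_e,v)$ to $S_e$ and send $c_e'+p_e'[x_e]$ to the dual procedure. Go to Step 1.
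>
> **Step 5:** Over probability measures $\mu_e$ on $S_e$, minimize to within $m\eta$
> $$\Phi(\mu)=\sum_e\mathbb E_{\mu_e}v+W\sum_e\sum_{i\in I_e}\|u_{e,i}-u_{e(i),i}\|_1,\qquad u_{e,i}=\mathbb E_{\mu_e}\phi(y_i).$$
> Return the point given by Lemma 6.

**AlgoBox 1:** The test for a trial value $\tau$.

Step 5 recovers a solution from the cuts of the dual run, as in Grötschel et al. [9]. The use of a fixed point to answer a proposal is reminiscent of Papadimitriou and Roughgarden [17].

**Lemma 7** *If TEST($\tau$) returns LOW, then $F^*>m(\tau-\gamma)$. If it returns a point $x$, then $F(x)\le m(\tau+\gamma)$.*

*Proof* By (7), every vector $a$ that is sent has $|a|\le3rDW$. Thus $\rho|a|\le\eta/2$.

*The primal procedure stops.* Suppose that $F^*\le m(\tau-\gamma)$, and let $x^*$ be optimal. Define $z^*=(u^*,t^*)\in\mathcal P$ by
$$u_i^*=\phi(x_i^*),\qquad t_e^*=f_e(x_e^*)+\tau-F^*/m\ \ge\ f_e(x_e^*)+\gamma.$$
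This point is within $R$ of the base point. We show that $a\cdot(z^*-z)\le-\eta$ for every primal proposal $z$ and its answer $a$. This contradicts Lemma 3.

In Step 2, $a\cdot z\ge2\eta$, while $a\cdot z^*\le\eta$ by (4) and (6).

In Step 4, outcome (a) holds for every $i$ and $t_e\le v$. So $a\cdot z\ge-6r\eta-v$. By (6) and Lemma 2,

$$\begin{aligned}a\cdot z^*&\le\sum_{i\in I_e}g_i\cdot\Lambda(x_i,x_i^*)+2r\eta-t_e^*\\&\le f_e(x_e^*)-v+(2r+2)\eta-t_e^*\ \le\ -v+(2r+2)\eta-\gamma.\end{aligned}$$

Hence $a\cdot(z^*-z)\le(8r+2)\eta-\gamma=-\eta$.

*The dual procedure stops.* Let $Q$ be the set of all $p$ such that $\sum_e p_{e,i}=0$ for every $i$, and $\|p_{e,i}\|_\infty\le W$ whenever $e\ne e(i)$. For $p\in Q$ put
$$\sigma_e(p)=\min_{(y,v)\in S_e}\big(v-p_e[y]\big),\qquad\bar\sigma(p)=\frac1m\sum_e\sigma_e(p).$$

We claim that $\bar\sigma(p)\le\tau+\eta$. Suppose not, and put $c_e=\sigma_e(p)-\bar\sigma(p)+\tau$. Then $(p,c)\in\mathcal D$. It is within $R$ of the base point, because $\|p\|_\infty\le mW$ and $|\sigma_e(p)|\le2+rDmW$. Every $(y,v)\in S_e$ satisfies
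$$c_e+p_e[y]<v-\eta.$$
On the other hand, when $(y,v)$ was added in Step 4, the same linear function had value at least $t_e>v$ at the dual proposal. So every vector sent to the dual procedure is smaller by more than $\eta$ at $(p,c)$ than at the proposal it answered. This contradicts Lemma 3 and proves the claim.

Writing each $\ell_1$ norm in $\Phi$ as a maximum of linear functions gives
$$\Phi(\mu)=\max_{p\in Q}\sum_e\mathbb E_{\mu_e}\big(v-p_e[y]\big).$$
By the minimax theorem,
$$\min_\mu\Phi(\mu)=\max_{p\in Q}m\bar\sigma(p)\le m(\tau+\eta).$$
Step 5 loses at most $m\eta$, and replacing the recorded values by the true ones loses at most $m\eta$ more. Lemma 6 now gives $F(x)\le m(\tau+(4r+3)\eta)\le m(\tau+\gamma)$. $\square$

The pd-algorithm bisects on $\tau$. It starts with $[\tau_-,\tau_+]=[-1,1]$ and any $x\in X^n$, and it tests the midpoint of the interval. On LOW it raises $\tau_-$ to the midpoint. Otherwise it lowers $\tau_+$ to the midpoint and stores the returned point as $x$.

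By Lemma 7, we always have $F^*\ge m(\tau_--\gamma)$ and $F(x)\le m(\tau_++\gamma)$. After $O(L)$ tests, $\tau_+-\tau_-\le\eta$. Then $F(x)-F^*\le m(2\gamma+\eta)=\epsilon$.

Both $\mathcal P$ and $\mathcal D$ lie in spaces of dimension $O(mD)$, and $\log(R/\rho)=O(L)$. Every round answers one of the two procedures, so a test has $O(mDL)$ rounds. A round makes $O(L)$ evaluations, to accuracy $2^{-O(L)}$.

The remaining work is polynomial in $m$, $k$ and $L$. This includes Step 5, in which the ellipsoid method minimizes an explicit convex piecewise linear function over a product of simplices. We obtain:

**Theorem 8** *Let $X$ be a fixed ball in a real-analytic Hadamard manifold of dimension $d$, and let $r$ be fixed. The pd-algorithm deterministically finds an $\epsilon$-solution of M-MRF with $O(mL^{d+3})$ evaluations of single terms and $(mL)^{O(1)}$ other operations. For normalized terms, the evaluations need only have accuracy $2^{-O(L)}$.*

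*On a $C^\infty$ Hadamard manifold the two counts are $O(mk^dL^3)$ and $(mkL)^{O(1)}$, where $k=O_\beta(2^{\beta L})$ for any $\beta\in(0,1]$. The exponents and the required accuracy do not depend on $\beta$.*

When the terms have disjoint variables, essentially every term must be evaluated. The analytic evaluation bound is thus optimal up to logarithmic factors.

## 5 Paths, trees and bounded treewidth: the block-algorithm

We say that an instance of (2) has *width $w$* if its terms are the nodes of a given tree of maximum degree three, and the following two conditions hold:

- each term has at most $w$ variables;
- the terms containing any one variable form a connected subtree.

A tree decomposition with $O(m)$ bags of size at most $w$ can be put in this form, with $O(m)$ terms, in linear time. Duplicate bags until the degrees are at most three and each bag holds at most one term. Give the other bags the zero function, and regard each term as a function of its whole bag. Problem (1), and its analogue on any tree, has width two.

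We use a standard tree partition in the style of Frederickson [8].

**Lemma 9** *Let $1\le s\le m'$. A tree with at most $m'$ nodes and maximum degree three can be partitioned in linear time into at most $8m'/s$ subtrees. Each subtree has at most $s$ nodes and at most three outgoing edges.*

*Proof* Root the tree at a leaf and scan it upward. Whenever the remaining subtree of a node has more than $s$ nodes, mark that node and discard the subtree. This makes at most $m'/s$ marks, and each unmarked component has at most $s$ nodes. If there is no mark, use the whole tree as a single part.

Otherwise, also mark the lowest common ancestors of all pairs of marked nodes. This at most doubles the number of marks. Each unmarked component now has at most one marked neighbor above it and at most one below it. The parts are the marked nodes and the unmarked components. There are at most three components per marked node. $\square$

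Call the parts *blocks*. A variable is *shared* if it occurs in more than one block, and *private* otherwise. A shared variable of a block $B$ occurs in a node of $B$ that is incident to an outgoing edge. So $B$ has at most $3w$ shared variables. Define a function of these variables by

$$f_B=\frac1s\ \min_{\text{private variables of }B}\ \sum_{e\in B}f_e.\tag{9}$$

This function is convex. To see this, take minimizers for two values of the shared variables and join them by a geodesic. It is also normalized, because $B$ has at most $s$ terms.

The minimum of $\sum_B f_B$ is $F^*/s$. Evaluating $f_B$ means solving an instance of width $w$ with at most $s$ terms, since fixing variables preserves convexity, normalization and width.

Suppose first that $M$ is analytic. By Theorem 8 with $r=3w$, there is a constant $b\ge2$ with the following property. On $m$ terms, the pd-algorithm makes at most $mL^b$ evaluations, to accuracy $2^{-bL}$, and at most $(mL)^b$ other operations.

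> **BLOCK$_q$**, for an instance with at most $m$ terms and accuracy $\epsilon$
>
> **Step 0:** If $q=0$, run the pd-algorithm and return its solution.
>
> **Step 1:** Put $s=m^{1-1/b}$ and partition the terms by Lemma 9.
>
> **Step 2:** Minimize $\sum_B f_B$ to accuracy $\epsilon/(2s)$ by the pd-algorithm. To evaluate $f_B$, run BLOCK$_{q-1}$ on $B$ to the required accuracy, and evaluate the terms of $B$ at its solution.
>
> **Step 3:** Fix the shared variables at the result. Run BLOCK$_{q-1}$ on each block with accuracy $\epsilon s/(16m)$, and return the combined solution.

**AlgoBox 2:** The block-algorithm with recursion depth $q$.

Steps 2 and 3 each contribute error at most $\epsilon/2$, so the algorithm is correct by induction on $q$.

Let $T_q(m,L)$ be its worst-case cost on instances with at most $m$ terms and $\log_2(2m/\epsilon)\le L$. Step 2 works with at most $8m/s=8m^{1/b}$ terms, and its accuracy parameter is at most $L+4\le3L$. Its own operations therefore number $O(mL^b)$.

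Steps 2 and 3 make $O((m/s)L^b)$ recursive calls. Each call has at most $s$ terms and accuracy parameter at most $(3b+1)L$. For a constant $C\ge2$, this gives

$$T_q(m,L)\le CmL^b+C\,\frac ms\,L^b\,T_{q-1}(s,CL),\qquad T_0(m,L)\le2(mL)^b.\tag{10}$$

Induction on $q$ yields

$$T_q(m,L)\le m^{\,1+b(1-1/b)^q}\,\big(C^{q+1}L\big)^{b(q+1)}.\tag{11}$$

For fixed $\alpha>0$, choose a constant $q$ with $b(1-1/b)^q\le\alpha/2$. Then (11) is at most $m^{1+\alpha}L^{O(1)}$.

Alternatively, for $m\ge3$ choose $q=\lceil b\ln\ln m\rceil$. The first factor of (11) is then at most $e^bm$, and $C^{q+1}\le L^{O(1)}$. So the cost is $mL^{O(\log\log m)}$.

If $M$ is only $C^\infty$, then (10) holds with $L^b$ replaced by $O_\beta(2^{b\beta L})$, where $b$ and the inflation factor in $CL$ do not depend on $\beta$. With the constant depth $q$ chosen above, the cost is
$$O_\beta\big(m^{1+\alpha/2}\,2^{\,b\beta(q+1)C^qL}\big).$$
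Choose $\beta$ so that $b\beta(q+1)C^q\le\alpha/2$. We have proved:

**Theorem 10** *Fix a ball $X$ in a Hadamard manifold $M$, a width $w$, and $\alpha>0$. An $\epsilon$-solution of an M-MRF instance of width $w$ with $m\ge3$ terms can be found deterministically within each of the following bounds on operations and evaluations:*

(i) *$m\,(\log(2m/\epsilon))^{O(\log\log m)}$, if $M$ is real-analytic;*

(ii) *$m^{1+\alpha}\log^{O(1)}(2m/\epsilon)$, if $M$ is real-analytic, with an exponent that depends on $\alpha$;*

(iii) *$O(m^{1+\alpha}\epsilon^{-\alpha})$, if $M$ is $C^\infty$.*

*In particular, these bounds hold with $m=n$ for M-Denoise, on a path or on any tree.*

The constants depend on the radius of $X$. On homogeneous manifolds, such as hyperbolic space and the positive definite matrices, this dependence can be made nearly linear. We use the reduction to small balls of Martínez-Rubio [16], described in [5].

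**Corollary 11** *Let $M$ be a fixed homogeneous Hadamard manifold. Assume that an isometry taking a base point to any given point can be applied at unit cost. Consider (2) on all of $M^n$, with convex terms and fixed width.*

*Suppose that $x^0$ and $U\ge1$ are given, that the set $\{F\le F(x^0)\}$ lies in $\prod_iB(x_i^0,U)$, and that the terms are $G$-Lipschitz in each variable on $\prod_iB(x_i^0,U+1)$. Then for every fixed $\alpha>0$, an $\epsilon$-solution is found in $Um^{1+\alpha}\log^{O(1)}(2mU/\epsilon)$ operations.*

*Proof* Homogeneous manifolds are analytic, and all their unit balls are isometric. So Theorem 10 minimizes $F$ over $\prod_iB(x_i,1)$ to accuracy $\epsilon G/(4U)$, with constants independent of $x$. Start at $x^0$ and repeat this step, accepting a result only if it lowers $F$.

Each $x_i$ stays within $2U$ of $x_i^*$. Hence the point a fraction $1/(2U)$ along the geodesic from $x$ to $x^*$ is feasible for the step. By convexity, a gap $\Delta$ becomes at most $(1-\frac1{2U})\Delta+\frac{\epsilon G}{4U}$. The initial gap is $O(mGU)$, so $O(U\log(2mU/\epsilon))$ steps suffice. $\square$

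A dependence on $\log U$ alone, as on the real line, is impossible in hyperbolic space [4].

## 6 Positive curvature: a lower bound

Now let $M$ be any smooth Riemannian manifold with a positive sectional curvature at a point $o$. Let $X$ be a closed ball around $o$, small enough for the following standard properties [11]:

- minimizing geodesics between points of $X$ are unique and stay in $X$;
- $\operatorname{dist}$ is smooth on $X\times X$ off the diagonal;
- $\operatorname{dist}(z,\cdot)$ is convex on $X$ for each $z\in X$.

Consider

$$\min_{x,y\in X}\ f_1(x)+f_2(y)+\operatorname{dist}(x,y).\tag{12}$$

The distance is convex in each argument, but it is not jointly convex. We use this to hide the minimizer.

**Theorem 12** *There are $G,c>0$, depending on $M$ and $X$, for which the following holds for all sufficiently small $\epsilon$. Any algorithm that solves (12) to absolute accuracy $\epsilon$, with probability at least $2/3$, for all convex $G$-Lipschitz $f_1,f_2$, makes at least $c\,\epsilon^{-1/2}$ evaluations in the worst case. This remains true if each evaluation also returns the subdifferential.*

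*Proof* *An extension device.* Let $\psi$ be smooth near an interior point $z$ of $X$, with positive definite Riemannian Hessian at $z$. Choose $\rho$ so small that the Hessian is positive definite on the closed ball $B(z,3\rho)\subset X$. Put
$$\omega=\psi(z)+N\big(\operatorname{dist}(z,\cdot)^2-\rho^2\big).$$
For large $N$, we have $\omega<\psi$ on $B(z,\rho/2)$, and $\omega>\psi$ at distances between $2\rho$ and $3\rho$ from $z$.

Define $\hat\psi=\max\{\psi,\omega\}$ on $B(z,2\rho)$ and $\hat\psi=\omega$ elsewhere. This function is Lipschitz and locally convex, and hence convex on $X$. It equals $\psi$ on $B(z,\rho/2)$.

*The second fidelity.* Take a short geodesic through $o$, with distinct endpoints $x_0,y_0$ in the interior of $X$. Choose it together with a parallel unit normal field $E$, so that its tangent and $E$ span a plane of positive curvature at every point. Put $\xi(t)=\exp_{x_0}(tE)$ and $\zeta(t)=\exp_{y_0}(tE)$. The second variation formula [3] gives $\kappa>0$ with

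$$\operatorname{dist}(\xi(t),\zeta(t))\le\operatorname{dist}(x_0,y_0)-\kappa t^2+O(|t|^3).\tag{13}$$

Choose a smooth $\psi_2$ whose gradient at $y_0$ is opposite to that of $\operatorname{dist}(x_0,\cdot)$, and whose Hessian there is $\kappa$ times the identity. Put $f_2=\hat\psi_2$, and define the 1-Lipschitz function
$$\Psi(x)=\min_{y\in X}\big(f_2(y)+\operatorname{dist}(x,y)\big).$$

The function being minimized is convex in $y$. For $x=x_0$ it has a nondegenerate critical point at $y_0$. By the implicit function theorem, $\Psi$ is smooth near $x_0$.

The gradient of $\psi_2$ at $y_0$ is orthogonal to $E$. Taking $y=\zeta(t)$ and using (13) therefore gives
$$\Psi(\xi(t))\le\Psi(x_0)-\tfrac\kappa2t^2+O(|t|^3).$$
Thus $\operatorname{Hess}\Psi(E,E)\le-\kappa$ at $x_0$.

*A flat valley.* In normal coordinates at $x_0$, let $P(x)$ be the squared norm of the component of $x$ orthogonal to $E$. For large $N'$, the function $\psi_1=-\Psi+N'P$ has positive definite Hessian at $x_0$. Put $f_1=\hat\psi_1$, with parameters $\rho$ and $N\ge1/\rho$.

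On $B(x_0,2\rho)$ we have $f_1+\Psi\ge N'P\ge0$. At distance $\ell\ge2\rho$ from $x_0$ we have $f_1+\Psi\ge N(\ell^2-\rho^2)-\ell\ge0$. Moreover, $f_1+\Psi=0$ at $\xi(t)$ for $|t|\le\rho/2$.

*Hiding the minimizer.* For small $\delta$, choose $J=\Omega(1/\delta)$ disjoint closed coordinate balls of radius $\delta$ inside $B(x_0,\rho/2)$, centered at points $\xi(t_j)$. Let $\chi\ge0$ be a fixed smooth function supported in the unit ball, with $\chi(0)=1$. Define
$$f_1^j(x)=f_1(x)-c_0\delta^2\chi\big((x-\xi(t_j))/\delta\big).$$
The perturbation has Hessian $O(c_0)$, uniformly in $\delta$. For a small constant $c_0$, every $f_1^j$ is therefore convex, and they share a Lipschitz bound $G$ with $f_2$.

Instance $j$ has minimum at most $-c_0\delta^2$. Its objective is nonnegative whenever $x$ lies outside the $j$th ball. For $\epsilon=c_0\delta^2/2$, a successful algorithm must thus return a point $x$ in that ball.

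Fix the algorithm's random choices, and run it on the unperturbed instance for at most $Q$ evaluations. Its queries and output meet at most $Q+1$ of the balls. On the instance of any other ball, it behaves identically and fails. For uniformly random $j$, its success probability is at most $(Q+1)/J$. Hence $Q\ge2J/3-1=\Omega(\epsilon^{-1/2})$. $\square$

The theorem concerns general convex fidelities. It makes no claim about the special case in which they are functions of the distance to a data point.

## 7 Conclusion and future directions

On a fixed analytic Hadamard manifold, generalized total variation with Lipschitz convex terms can be solved to high accuracy in almost-linear time on paths, trees and graphs of bounded treewidth. On every graph, a nearly linear number of evaluations suffices. A single positive sectional curvature rules out polylogarithmic dependence on the accuracy for general convex fidelities.

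These are complexity results in the real-number model. The exponents of the logarithms grow with $d$, and we have not implemented the algorithms.

Three questions remain open. The first is whether the factor $L^{O(\log\log n)}$ can be reduced to $L^{O(1)}$. The second is whether the time can be almost linear in $n$ and also polynomial in $d$. The third is whether the running time on two-dimensional image grids can approach the evaluation count of Theorem 8.
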